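# Bounding the Rank-1 Error of a Symmetric Tensor by Its Square Matricization, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric tensor has rank one exactly when its square matricization does. We ask how far from rank one the tensor can be when the matricization is only close to rank one. The two Frobenius distances turn out to differ by a factor of at most $3/2$, for every order and dimension. The factor is $\sqrt2$ if the relative error of the matricization is at most $1/2$, or if the order is at most five. For arbitrary tensors, the best factor tends to $\sqrt2$ as the order grows. The constant $\sqrt2$ is optimal at every error level up to $1/2$, while without a restriction on the error it fails slightly at every even order $d\ge6$.

The proofs rest on an inequality for the symmetrization of a symmetric rank-1 matrix, whose best universal constant is exactly $3/2$. They also yield a quasi-optimal rank-1 approximation algorithm, and an explicit error bound for the nonconvex ADMM of Yang and Li.

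## 1 Introduction

Computing a best rank-1 approximation of a symmetric tensor amounts to maximizing the modulus of a form over the unit sphere, which is NP-hard [8]. A common remedy is to work with the most square matricization of the tensor. For even orders, Jiang, Ma and Zhang [10] proved that this matrix has rank one only if the tensor does. Yang and Li [18, Theorem 2.1] established the same equivalence for every order; see also [17]. On it they built an ADMM which keeps one variable among the rank-1 matrices and another among the symmetric tensors.

As the two variables need not agree on termination, Yang and Li added a perturbation result [18, Theorem 3.7]. For a fixed order, a partially symmetric iterate with sufficiently small residual $\epsilon$ lies within $O(\epsilon)$ of a symmetric rank-1 tensor. The hidden constant comes from a recursion on the order.

Several other lines of work are related. The truncated higher-order SVD [4] and its sequential variant [15] control the error through one-mode matricizations. They lose a factor $\sqrt d$ at order $d$, which is tight in general [5]. The equality case in the submultiplicativity of the Bombieri norm was found by Reznick [13]. Stability results for related functionals appear in work on the Wehrl entropy [12], and dimension-free ones in work on testing bosonic coherent states [3, 9, 16].

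Closest to our method is the product test of Harrow and Montanaro [7], which averages over all matricizations. Its exact soundness was determined by Soleimanifar and Wright [14] and by Beckey, Jeronimo and Wu [2]. Remark 2.2 gives a quantitative comparison.

**Motivation.** To our knowledge, the following question has not been raised. *Can the rank-1 error of a symmetric tensor be read off from its square matricization alone, up to a factor independent of the order, and what is that factor?* A positive answer estimates an NP-hard quantity by one singular value. It also tells how small the ADMM residual has to be.

**Contribution of this work.** We show that such a factor exists. We determine it exactly for relative errors up to $1/2$, and asymptotically in the order for all errors. For the ADMM residual at even orders, we find the optimal universal constant. The induction by contracting one mode at a time is taken from [14]. The new ingredient is a lower bound on the part of the tensor lost in a contraction, derived from the representations of the symmetric group.

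Sect. 2 states the results, and Sect. 3 proves the upper bounds and discusses their use. Sect. 4 contains the extremal examples. Open questions are collected in Sect. 5.

### 1.1 Notations and Tensor Operations

We follow the notation of [18]. The space of real $d$-th order $n$-dimensional tensors is $\mathbb R^{n^d}$, and $\mathbb S^{n^d}$ is its symmetric subspace. The orthogonal projection onto $\mathbb S^{n^d}$ is $\mathrm{Sym}$. We write $\circ$ for the outer product, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the largest singular value.

Throughout, $d\ge2$, $n\ge 2$ and $k=\lfloor d/2\rfloor$. The $n^k\times n^{d-k}$ matricization of $\mathcal T$ is $\mathrm{Mat}(\mathcal T)$. For symmetric $\mathcal T$, its contraction with $\mathbf y$ in one mode is $\mathcal T\cdot\mathbf y$.

**Spectral norm.** Let $\|\mathcal T\|_\sigma=\max_{\|\mathbf x\|=1}|\langle\mathcal T,\mathbf x^{\circ d}\rangle|$. For symmetric $\mathcal T$, Banach's theorem [1] says that this is also the maximum of $|\langle\mathcal T,\mathbf x_1\circ\cdots\circ\mathbf x_d\rangle|$ over unit vectors $\mathbf x_i$. In particular, $\|\mathcal T\cdot\mathbf y\|_\sigma\le\|\mathcal T\|_\sigma$ for unit $\mathbf y$.

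**Symmetrized squares.** Let $\mathcal Z\in\mathbb S^{n^k}$ be a unit tensor. Denote by $s_j$ the sum of the fourth powers of the singular values of its $n^j\times n^{k-j}$ matricization. If a permutation moves exactly $j$ of the first $k$ modes into the last $k$ positions, the permuted $\mathcal Z\circ\mathcal Z$ has inner product $s_j$ with $\mathcal Z\circ\mathcal Z$. Counting such permutations gives
$$\|\mathrm{Sym}(\mathcal Z\circ\mathcal Z)\|^2=\binom{2k}{k}^{-1}\sum_{j=0}^k\binom kj^2s_j. \tag{1.1}$$

## 2 Problem Formulation

The two errors to be compared are
$$e(\mathcal T)=\big(\|\mathcal T\|^2-\|\mathcal T\|_\sigma^2\big)^{1/2},\qquad e_M(\mathcal T)=\big(\|\mathcal T\|^2-\|\mathrm{Mat}(\mathcal T)\|_2^2\big)^{1/2}.$$
The first is the distance from $\mathcal T$ to the tensors $\lambda\mathbf x^{\circ d}$. The second is the distance from $\mathrm{Mat}(\mathcal T)$ to the matrices of rank at most one. Clearly $e_M\le e$.

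**Theorem 2.1.** *Every $\mathcal T\in\mathbb S^{n^d}$ satisfies $e(\mathcal T)^2\le c\,e_M(\mathcal T)^2$, where*

1. *$c=2$ if $e_M(\mathcal T)\le\frac12\|\mathcal T\|$, or if $d\le5$;*
2. *$c=\min\{\frac94,\ 2+\frac4{k+1}\}$ in all cases.*

The ADMM of [18] raises the dual question. Let $C$ be the set of unit tensors $\mathcal X\in\mathbb R^{n^d}$ such that $\mathrm{Mat}(\mathcal X)=\mathbf z\mathbf z^\top$ for even $d$, or $\mathrm{Mat}(\mathcal X)=\mathbf z_1\mathbf z_2^\top$ for odd $d$. The primal iterates have the form $\mathcal X\in C$, $\mathcal Y=\mathrm{Sym}(\mathcal X)$. The primal residual is therefore
$$r(\mathcal X)=\|\mathcal X-\mathrm{Sym}(\mathcal X)\|.$$

**Theorem 2.2.** *Let $d=2k$ and $\mathcal X\in C$. Then*

1. *$e(\mathcal X)^2\le2r(\mathcal X)^2$ if $r(\mathcal X)\le\frac12$;*
2. *$e(\mathcal X)^2\le2r(\mathcal X)^2+\frac1{k+1}$;*
3. *$e(\mathcal X)\le\frac32r(\mathcal X)$.*

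Let $c_d$ be the least constant such that $e^2\le c_d\,e_M^2$ on $\mathbb S^{n^d}$ for all $n$.

**Theorem 2.3 (Sharpness).**

1. *For each $\eta\in(0,\frac12)$ there are unit tensors in $\mathbb S^{2^d}$ with $e_M^2\to\eta$ and $e^2\to2\eta$ as $d\to\infty$. There are also tensors in $C$, of even orders, with $r^2\to\eta$ and $e^2\to2\eta$.*
2. *We have $c_d\ge2-2/d$ and $c_4=2$. Moreover, $c_d>2$ for every even $d\ge6$.*
3. *Equality occurs in Theorem 2.2(3) with $d=4$ and $r>0$.*

**Remark 2.1.** Consider the supremum of $e^2$ over unit symmetric tensors with $e_M^2\le\eta$. Taken over all orders and dimensions, it equals $2\eta$ for $\eta\le\frac14$. Taken at order $d$, it tends to $\min\{2\eta,1\}$ for every $\eta>0$. Thus, for large orders, a leading singular value carrying a fraction $s$ of $\|\mathcal T\|^2$ certifies a fraction $\max\{2s-1,0\}$ for $\|\mathcal T\|_\sigma^2$, and no more.

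**Remark 2.2.** Let $\mathcal X=\mathcal Z\circ\mathcal Z$ with $\mathcal Z$ symmetric, and put $\omega=\|\mathcal Z\|_\sigma^2$. The product test accepts $\mathcal Z$ with probability at least $1-r^2$. The arguments of [2, 14], run over the reals, thus give $r^2\ge(1-\omega)\max\{\omega,\frac12\}$. Since $e^2=1-\omega^2$, this yields $e^2\le3r^2$, and $e^2\le2r^2+O(r^4)$ for small $r$.

That bound is exact for the product test when $\omega\ge\frac12$, so the test cannot improve either estimate. Theorem 2.2 removes the $O(r^4)$ term. It also replaces $3$ by the optimal $9/4$, and by $2+O(1/d)$ for large orders.

## 3 Reductions, Contractions, and Error Bounds

### 3.1 Two reductions and the orders up to five

The first lemma passes from Theorem 2.2 to Theorem 2.1 without loss in the constant.

**Lemma 3.1.** *Let $\|\mathcal X\|=\|\mathbf x\|=1$ and $c>1$. Suppose that $1-\langle\mathcal X,\mathbf x^{\circ d}\rangle^2\le c\,r(\mathcal X)^2$. Then every $\mathcal T\in\mathbb S^{n^d}$ satisfies*
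$$\|\mathcal T\|^2-\langle\mathcal T,\mathbf x^{\circ d}\rangle^2\le c\big(\|\mathcal T\|^2-\langle\mathcal T,\mathcal X\rangle^2\big).$$

*Proof.* Write $\mathcal T=a\mathbf x^{\circ d}+\mathcal T'$ and $\mathrm{Sym}(\mathcal X)=w\mathbf x^{\circ d}+\mathcal Y'$, with $\mathcal T',\mathcal Y'$ orthogonal to $\mathbf x^{\circ d}$. Then $\|\mathcal Y'\|^2=1-r^2-w^2$. By Cauchy–Schwarz,
$$\langle\mathcal T,\mathcal X\rangle^2\le\big(ca^2+(c-1)\|\mathcal T'\|^2\big)\Big(\frac{w^2}c+\frac{1-r^2-w^2}{c-1}\Big).$$
The last factor equals $\frac{c-cr^2-w^2}{c(c-1)}$, which is at most $1/c$ by hypothesis. Hence $c\langle\mathcal T,\mathcal X\rangle^2\le c\|\mathcal T\|^2-\|\mathcal T'\|^2$. ∎

The second lemma reduces odd orders to even ones.

**Lemma 3.2.** *Let $d=2k+1$ and $\mathcal T\in\mathbb S^{n^d}$. There is a unit $\mathbf y$ such that $\mathcal T'=\mathcal T\cdot\mathbf y$ and $\delta=\|\mathcal T\|^2-\|\mathcal T'\|^2$ satisfy*
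$$e(\mathcal T)^2\le e(\mathcal T')^2+\delta,\qquad e_M(\mathcal T)^2\ge e_M(\mathcal T')^2+\delta/2.$$
*Consequently, a bound $e^2\le c\,e_M^2$ with $c\ge2$ passes from $\mathcal T'$ to $\mathcal T$. The condition $e_M\le\frac12\|\cdot\|$ passes from $\mathcal T$ to $\mathcal T'$.*

*Proof.* Let $\mathbf u$ be a leading left singular vector of $\mathrm{Mat}(\mathcal T)$. Choose an orthonormal basis $\mathbf y_1,\dots,\mathbf y_n$ such that the linear functional $\mathbf y\mapsto\mathbf u^\top\mathrm{Mat}(\mathcal T\cdot\mathbf y)\mathbf u$ vanishes on $\mathbf y_2,\dots,\mathbf y_n$. Take $\mathbf y=\mathbf y_1$, and put $M_i=\mathrm{Mat}(\mathcal T\cdot\mathbf y_i)$.

For $i\ge2$, the matrix $M_i$ is symmetric and $\mathbf u^\top M_i\mathbf u=0$, so $\|M_i\mathbf u\|^2\le\frac12\|M_i\|^2$. Therefore
$$\|\mathrm{Mat}(\mathcal T)\|_2^2=\sum_i\|M_i\mathbf u\|^2\le\|M_1\|_2^2+\delta/2,$$
which is the second inequality. The first follows from $\|\mathcal T'\|_\sigma\le\|\mathcal T\|_\sigma$. Finally, $\frac14\|\mathcal T\|^2-\frac\delta2\le\frac14\|\mathcal T'\|^2$. ∎

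**Lemma 3.3.** *If $d\le5$, then $e^2\le2e_M^2$ on $\mathbb S^{n^d}$.*

*Proof.* For $d=2$ we have $e=e_M$. By Lemma 3.2, only $d=4$ remains, and we must show $2\|\mathrm{Mat}(\mathcal T)\|_2^2\le\|\mathcal T\|^2+\|\mathcal T\|_\sigma^2$.

There is a unit symmetric matrix $Z$ with $\|\mathrm{Mat}(\mathcal T)\|_2=|\langle\mathcal T,\mathcal Y\rangle|$, where $\mathcal Y=\mathrm{Sym}(Z\circ Z)$. Let $p_1\ge p_2\ge\cdots$ be the squared eigenvalues of $Z$, with orthonormal eigenvectors $\mathbf v_i$, and let $s=\sum p_i^2$. Then $\langle\mathcal Y,\mathbf v_i^{\circ4}\rangle=p_i$, and $\|\mathcal Y\|^2=(1+2s)/3$ by (1.1). For $\mu_1,\mu_2\ge0$,
$$|\langle\mathcal T,\mathcal Y\rangle|\le\|\mathcal T\|\,\|\mathcal Y-\mu_1\mathbf v_1^{\circ4}-\mu_2\mathbf v_2^{\circ4}\|+\|\mathcal T\|_\sigma(\mu_1+\mu_2).$$
By Cauchy–Schwarz, it suffices to choose $\mu_1,\mu_2$ so that
$$K:=\tfrac{1+2s}3+\sum_{i=1}^2(\mu_i^2-2\mu_ip_i)+(\mu_1+\mu_2)^2\le\tfrac12.$$

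If $p_2\le p_1/2$, take $\mu_1=p_1/2$ and $\mu_2=0$. Then $s\le p_1^2+p_1(1-p_1)/2$, so $K\le\frac13+\frac16(2p_1-p_1^2)\le\frac12$.

Otherwise, take $\mu_i=p_i-(p_1+p_2)/3\ge0$. Then
$$K=\tfrac13+\tfrac23\Big(p_1p_2+\sum_{i\ge3}p_i^2\Big)\le\tfrac13+\tfrac23p_2(1-p_2)\le\tfrac12.\qquad∎$$

### 3.2 Contracting one mode

Fix a unit tensor $\mathcal Z\in\mathbb S^{n^k}$ with $k\ge2$, and put
$$\mathcal X=\mathcal Z\circ\mathcal Z,\qquad \epsilon=r(\mathcal X)^2,\qquad \Delta=e(\mathcal X)^2=1-\|\mathcal Z\|_\sigma^4.$$
The SVD of the one-mode matricization gives $\mathcal Z=\sum_i\mathbf v_i\circ\mathcal Z_i$. Here the $\mathbf v_i$ form an orthonormal basis, and the symmetric tensors $\mathcal Z_i=\mathcal Z\cdot\mathbf v_i$ are mutually orthogonal.

Let $p_i=\|\mathcal Z_i\|^2$ be in descending order, $q_i=1-p_i$, and $s=s_1=\sum p_i^2$. We abbreviate $q=q_1$. Then
$$s\le p_1,\qquad 1-s\ge2q(1-q). \tag{3.1}$$
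If $p_2=0$, then $\mathcal Z=\pm\mathbf v_1^{\circ k}$ and $\epsilon=\Delta=0$. We therefore assume $p_2>0$. For $i=1,2$, let $\epsilon_i,\Delta_i$ be the quantities $\epsilon,\Delta$ of the unit tensor $\mathcal Z_i/\sqrt{p_i}$.

Let $N_i$ be the sum, over the $2k$ modes, of the projector $I-\mathbf v_i\mathbf v_i^\top$ acting on that mode. This operator commutes with all permutations of the modes. Define
$$t_i=\tfrac1k\langle\mathcal X',N_i\mathcal X'\rangle,\qquad \mathcal X'=\mathcal X-\mathrm{Sym}(\mathcal X).$$
The next lemma is the key to all three bounds.

**Lemma 3.4.** *We have $t_1+t_2\ge2\epsilon$, and*
$$\tfrac{4k-2}{k^2}\,\epsilon\le1-s\le\tfrac{k+1}k\,\epsilon. \tag{3.2}$$
*Moreover, there is $t\in[0,t_1]$ such that*
$$1-s\le\big(2-\tfrac1k\big)t, \tag{3.3}$$
$$1-s\le\big(2+\tfrac1k\big)t-t^2/\epsilon. \tag{3.4}$$

*Proof.* The first claim follows from $N_1+N_2\succeq2kI$. For the rest we use three standard facts about the irreducible representation of $S_{2k}$ indexed by a partition $\lambda$ [6, Lecture 4].

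- It has a nonzero vector fixed by $S_k\times S_k$ only if $\lambda=(2k-m,m)$ with $0\le m\le k$.
- It has a nonzero vector fixed by $S_j$ only if $\lambda_1\ge j$.
- For $\lambda=(2k-m,m)$, the sum of all transpositions acts as the scalar $\binom{2k}2-m(2k+1-m)$.

By the first fact, the isotypic decomposition of $\mathcal X$ is an orthogonal sum $\sum_{m=0}^k\mathcal X_m$, with $\mathcal X_0=\mathrm{Sym}(\mathcal X)$. Each component is fixed by $S_k\times S_k$ and by the exchange of the two halves. These permutations generate a transitive group, which fixes no nonzero vector of the standard representation. Hence $\mathcal X_1=0$.

Set $\pi_m=\|\mathcal X_m\|^2$ and $t=\frac1k\sum m\pi_m$. Then $\sum_{m\ge2}\pi_m=\epsilon$.

The eigenspace of $N_1$ with eigenvalue $j$ is spanned by tensors having the factor $\mathbf v_1$ in $2k-j$ modes. By the second fact, its projection to the isotypic component $(2k-m,m)$ vanishes unless $j\ge m$. Thus $\langle\mathcal X_m,N_1\mathcal X_m\rangle\ge m\pi_m$, and so $t_1\ge t$.

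A transposition within one half fixes $\mathcal X$. Each of the $k^2$ transpositions across the halves gives inner product $s$ with $\mathcal X$. The third fact now yields
$$k^2(1-s)=\sum_{m=2}^km(2k+1-m)\pi_m.$$
The coefficient of $\pi_m$ increases with $m$, which proves (3.2), and in particular $\epsilon>0$. Using $m^2\ge2m$ gives (3.3). The Cauchy–Schwarz bound $\sum m^2\pi_m\ge k^2t^2/\epsilon$ gives (3.4). ∎

**Lemma 3.5.** *For $i=1,2$,*
$$\epsilon\ge p_i^2\epsilon_i+\tfrac12(p_iq_i+t_i). \tag{3.5}$$
*With $g(q)=q(7+q)/9$, it follows that*
$$\Delta-2\epsilon\le p_1^2(\Delta_1-2\epsilon_1)+q-t, \tag{3.6}$$
$$\Delta-\tfrac94\epsilon\le p_i^2\big(\Delta_i-\tfrac94\epsilon_i\big)+\tfrac98\big(g(q_i)-t_i\big). \tag{3.7}$$

*Proof.* Let $\mathcal Y=\mathrm{Sym}(\mathcal X)$. We have
$$\langle\mathcal X,N_i\mathcal X\rangle=2kq_i,\qquad \langle\mathcal Y,N_i\mathcal Y\rangle=2k\big(\|\mathcal Y\|^2-\|\mathcal Y\cdot\mathbf v_i\|^2\big).$$
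Their difference is $kt_i$, so
$$1-\epsilon=\|\mathcal Y\cdot\mathbf v_i\|^2+q_i-t_i/2.$$

The form of $\mathcal Y$ is the square of the form of $\mathcal Z$. Differentiating it gives $\mathcal Y\cdot\mathbf v_i=\mathrm{Sym}(\mathcal Z_i\circ\mathcal Z)$. Symmetrizing all modes but one is a projection onto a larger subspace, and therefore
$$\|\mathcal Y\cdot\mathbf v_i\|^2\le\sum_j\|\mathrm{Sym}(\mathcal Z_i\circ\mathcal Z_j)\|^2.$$
The term $j=i$ equals $p_i^2(1-\epsilon_i)$. By orthogonality, any other term is at most $\|\frac12(\mathcal Z_i\circ\mathcal Z_j+\mathcal Z_j\circ\mathcal Z_i)\|^2=\frac12p_ip_j$. Hence
$$1-\epsilon\le p_i^2(1-\epsilon_i)+\tfrac12p_iq_i+q_i-\tfrac12t_i,$$
which is (3.5).

Finally, $\|\mathcal Z\|_\sigma\ge\|\mathcal Z_i\|_\sigma$ means that $\Delta\le p_i^2\Delta_i+q_i(2-q_i)$. Subtracting $2$ or $\frac94$ times (3.5), and using $t\le t_1$, gives (3.6) and (3.7). ∎

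### 3.3 Proofs of the upper bounds

*Proof of Theorem 2.2.* Write $\mathcal X=\mathcal W\circ\mathcal W$, and put $\alpha=\|\mathrm{Sym}(\mathcal W)\|^4$. If $\alpha=0$, then $e=r=1$ and there is nothing to prove. Otherwise let $\mathcal Z$ be the normalization of $\mathrm{Sym}(\mathcal W)$. Then
$$e(\mathcal X)^2=1-\alpha+\alpha\Delta,\qquad r(\mathcal X)^2=1-\alpha+\alpha\epsilon\ge\epsilon.$$
It thus suffices to prove each assertion for $\Delta$ and $\epsilon$. We argue by induction on $k$. For $k=1$, both quantities vanish.

**Part 1.** Let $\epsilon\le\frac14$. By (3.2), $1-s\le\frac38$, so $q<\frac12$. Averaging (3.3) and (3.4), and using (3.1), we get
$$2q(1-q)\le2t-\frac{t^2}{2\epsilon}\le2t(1-t).$$
This forces $t\ge q$. Now (3.5) gives
$$p_1^2\epsilon_1\le\epsilon-\tfrac12(1-p_1^2)\le\tfrac14p_1^2.$$
So $\epsilon_1\le\frac14$, the induction hypothesis applies, and (3.6) yields $\Delta\le2\epsilon$.

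**Part 2.** By Part 1 and $\Delta\le1$, we may assume $\frac14<\epsilon<\frac k{2(k+1)}$. Then $s>\frac12$ by (3.2), so $q<\frac12$. In view of (3.6) and the induction hypothesis, it suffices to show
$$q-t\le h(q):=\frac1{k+1}-\frac{(1-q)^2}k.$$
From (3.1) and (3.3),
$$q-t\le\frac{q(2kq-1)}{2k-1}. \tag{3.8}$$

Suppose first that $q\le\frac1{2k}$. The right side of (3.8) is then nonpositive. On the other hand, (3.2) gives $p_1^2\le s<1-\frac{2k-1}{2k^2}\le\frac k{k+1}$, so $h(q)\ge0$.

Suppose next that $\frac1{2k}\le q\le\frac1{k+1}$. The right side of (3.8) is convex and $h$ is concave, so we compare them at the endpoints. At $\frac1{2k}$, the former vanishes and $h>0$. At $\frac1{k+1}$, their values are $\frac{k-1}{(2k-1)(k+1)^2}$ and $\frac1{(k+1)^2}$, as required.

Suppose finally that $q\ge\frac1{k+1}$. Then $(1-q)^2\le\frac k{k+1}(1-q)$, so $h(q)\ge\frac q{k+1}$. Put $t'=\frac{k+1}kt$. By (3.1), (3.4) and $1/\epsilon>2(k+1)/k$,
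$$2q(1-q)\le2t'(1-t')-\frac{t'(1-2t')}{k+1}.$$
This is impossible if $t'<q<\frac12$. Hence $t'\ge q$, that is, $q-t\le\frac q{k+1}$.

**Part 3.** We prove $\Delta\le\frac94\epsilon$. By (3.7), the induction step is complete as soon as $t_i\ge g(q_i)$ for $i=1$ or $i=2$.

*The case $k=2$.* Here $\epsilon=\frac23(1-s)$ and $\Delta=1-p_1^2$, so we need $3s\le1+2p_1^2$. For $p_1\le\frac12$, this follows from $s\le p_1$ and $(1-p_1)(1-2p_1)\ge0$. For $p_1\ge\frac12$, it follows from $s\le p_1^2+q^2$ and $q(1-2q)\ge0$.

*The cases $k=3,4$.* Let $a=\|\mathrm{Mat}(\mathcal Z)\|_2^2$. If $a\le\frac12$, then $s_{\lfloor k/2\rfloor}\le\frac12$. If $a>\frac12$, then Lemma 3.3 gives $2a-1\le\|\mathcal Z\|_\sigma^2$, and so
$$s_{\lfloor k/2\rfloor}\le a^2+(1-a)^2=\tfrac12\big(1+(2a-1)^2\big)\le1-\tfrac12\Delta.$$
In both cases, $1-s_{\lfloor k/2\rfloor}\ge\Delta/2$.

For $k=3$, (1.1) now gives $\epsilon=\frac9{10}(1-s)\ge\frac9{20}\Delta\ge\frac49\Delta$.

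For $k=4$, it gives $70\epsilon\ge32(1-s)+18\Delta$. If $1-s\ge0.41$, then $70\epsilon\ge31.12\,\Delta$, which implies $\epsilon\ge\frac49\Delta$. If $1-s<0.41$, then (3.1) gives $q<0.29$. In that case (3.3) yields $t_1\ge\frac87q(1-q)\ge0.81q\ge g(q)$.

*The case $k\ge5$.* We may assume $\epsilon<\frac49$. Put $z=q_2$, so that $z\ge q$ and $q+z\ge1$. Suppose, for a contradiction, that $t_1<g(q)$ and $t_2<g(z)$. Lemma 3.4 then gives
$$\epsilon<\epsilon^*:=\tfrac12\big(g(q)+g(z)\big),\qquad t<g(q)\le\epsilon^*.$$

Assume first that $q\le\frac12$. The function $\frac{11}5t-t^2/\epsilon^*$ increases on $[0,\epsilon^*]$, so (3.4) implies
$$1-s<g(q)\Big(\frac65+\frac{g(z)-g(q)}{g(z)+g(q)}\Big).$$
We have $g(q)\le\frac56q$, and
$$\frac{g(z)-g(q)}{g(z)+g(q)}=\frac{(z-q)(7+q+z)}{7(q+z)+q^2+z^2}\le\frac87(z-q).$$
Hence $1-s<q(1+z-q)$. But $s\le p_1^2+p_2q$ says exactly that $1-s\ge q(1+z-q)$, a contradiction.

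Assume now that $q>\frac12$, and put $\xi=1-p_1-p_2$. By (3.2), $1-s\le\frac65\epsilon<\frac8{15}$. Since $p_1<\frac12$ and $p_i\le\frac13$ for $i\ge3$,
$$\tfrac1{30}>\tfrac12-s=\sum_ip_i\big(\tfrac12-p_i\big)\ge\tfrac\xi6.$$
Thus $\xi<\frac15$. The positive numbers $\frac12-p_1$ and $\frac12-p_2$ sum to $\xi$. So $p_1^2+p_2^2\le\frac12-\xi+\xi^2$, and $s\le\frac12-\xi+2\xi^2$.

Also $q+z=1+\xi$ and $q^2+z^2\le2\xi+s$, whence
$$1-s<\tfrac65\epsilon^*\le\tfrac1{15}(7+9\xi+s).$$
It follows that $8<16s+9\xi\le8-7\xi+32\xi^2$. This forces $\xi>\frac7{32}>\frac15$, a contradiction. ∎

*Proof of Theorem 2.1.* By Lemmas 3.2 and 3.3, we may assume that $d=2k$ and $\|\mathcal T\|=1$. An eigenvector of $\mathrm{Mat}(\mathcal T)$ for an eigenvalue of largest modulus gives $\mathcal X\in C$ with
$$\langle\mathcal T,\mathcal X\rangle^2=1-e_M(\mathcal T)^2.$$
The left side is at most $\|\mathrm{Sym}(\mathcal X)\|^2=1-r(\mathcal X)^2$, so $r(\mathcal X)\le e_M(\mathcal T)$.

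Theorem 2.2 gives $e(\mathcal X)^2\le c\,r(\mathcal X)^2$ for each of the stated constants. For $c=2+\frac4{k+1}$, use its Part 1 when $r\le\frac12$ and its Part 2 when $r>\frac12$. Now apply Lemma 3.1 with $\mathbf x$ attaining $\|\mathcal X\|_\sigma$. ∎

### 3.4 Practical considerations: rounding and residuals

The proofs lead to the following procedure for $\mathcal T\in\mathbb S^{n^d}$.

1. If $d$ is odd, pass to $\mathcal T\cdot\mathbf y$ as in Lemma 3.2. (If this tensor vanishes, any output will do.)
2. Fold an eigenvector of the square matricization, for an eigenvalue of largest modulus, into $\mathcal Z\in\mathbb S^{n^k}$.
3. Contract $\mathcal Z$ successively with $\mathbf x_1,\dots,\mathbf x_k$. Each is a leading left singular vector of the current one-mode matricization.
4. Merge these vectors, and then $\mathbf y$ if present, into a single unit vector $\mathbf x$.

To merge, let $\mathcal W$ be symmetric of order $j+1$, and let $\mathbf u,\mathbf v$ be unit vectors. By Banach's theorem, some unit $\mathbf u'\in\mathrm{span}\{\mathbf u,\mathbf v\}$ satisfies
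$$|\langle\mathcal W,\mathbf u'^{\circ(j+1)}\rangle|\ge|\langle\mathcal W,\mathbf u^{\circ j}\circ\mathbf v\rangle|.$$
Finding it is a maximization over a circle. We take $\mathcal W$ to be $\mathcal Z$ contracted with the vectors not yet merged, and $\mathcal W=\mathcal T$ when merging $\mathbf y$.

For $d=4$, Steps 2 and 3 are essentially the initialization of Kofidis and Regalia [11]. Step 3 is the sequential truncation of [15].

**Proposition 3.1.** *The output satisfies*
$$\|\mathcal T-\langle\mathcal T,\mathbf x^{\circ d}\rangle\mathbf x^{\circ d}\|^2\le c\,e_M(\mathcal T)^2\le c\,e(\mathcal T)^2.$$
*Here $c=2+\frac4{k+1}$ in general, and $c=2$ if $e_M(\mathcal T)\le\frac12\|\mathcal T\|$.*

*Proof.* Parts 1 and 2 of the proof of Theorem 2.2 contract only with $\mathbf v_1$. They therefore remain valid with $\Delta$ replaced by $1-\langle\mathcal Z,\mathbf x_1\circ\cdots\circ\mathbf x_k\rangle^4$. Merging does not decrease the modulus of this inner product. Lemma 3.1 then applies to the merged vector, and the second inequality of Lemma 3.2 handles odd $d$. ∎

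We also obtain an explicit form of [18, Theorem 3.7] for all orders, which needs neither a small residual nor partial symmetry.

**Corollary 3.1.** *Every $\mathcal X\in C$ satisfies $e(\mathcal X)\le\frac{\sqrt{13}}2r(\mathcal X)$. If $\mathcal A\in\mathbb S^{n^d}$ has leading eigenvalue $V=\max_{\|\mathbf x\|=1}\langle\mathcal A,\mathbf x^{\circ d}\rangle\ge0$, then*
$$\langle\mathcal A,\mathcal X\rangle\le V+\tfrac32\|\mathcal A\|\,r(\mathcal X).$$
*In particular, for $\rho>\frac32\|\mathcal A\|$, the maximizers of $\langle\mathcal A,\mathcal X\rangle-\rho\,r(\mathcal X)$ over $C$ are exactly the tensors $\mathbf x^{\circ d}$ attaining $V$.*

*Proof.* Let $\mathcal Y=\mathrm{Sym}(\mathcal X)$. Since $\mathrm{Mat}(\mathcal X)$ has rank one, $e_M(\mathcal Y)\le r$. Theorem 2.1 gives $e(\mathcal Y)\le\frac32r$, and $e(\mathcal X)^2=r^2+e(\mathcal Y)^2$.

Write $\mathcal Y=w\mathbf x^{\circ d}+\mathcal Y'$ with $\|\mathbf x\|=1$ and $\|\mathcal Y'\|=e(\mathcal Y)$. We may take $0\le w\le1$: this is automatic for even $d$, and for odd $d$ we can change the sign of $\mathbf x$. Pairing with $\mathcal A$ proves the second inequality. That inequality forces $r=0$ at any maximizer, and the last claim follows. ∎

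## 4 Extremal Examples

The following three examples prove Theorem 2.3. All have $n=2$.

**Example 4.1.** Let $\mathbf u=(1,\mathrm i\theta)$ with $0<\theta\le1$, and let $\mathcal T=\mathrm{Re}\,\mathbf u^{\circ d}$. Its form is $\mathrm{Re}(x_1+\mathrm i\theta x_2)^d$, so $\|\mathcal T\|_\sigma=1$. The real and imaginary parts of $\mathbf u^{\circ j}$ are orthogonal, with squared norms
$$\alpha_j=\tfrac12\big((1+\theta^2)^j+(1-\theta^2)^j\big),\qquad \beta_j=\tfrac12\big((1+\theta^2)^j-(1-\theta^2)^j\big).$$
The identity
$$\mathcal T=\mathrm{Re}\,\mathbf u^{\circ k}\circ\mathrm{Re}\,\mathbf u^{\circ(d-k)}-\mathrm{Im}\,\mathbf u^{\circ k}\circ\mathrm{Im}\,\mathbf u^{\circ(d-k)}$$
is thus an SVD of $\mathrm{Mat}(\mathcal T)$, up to normalization. Therefore
$$\|\mathcal T\|^2=\alpha_d,\qquad e^2=\alpha_d-1,\qquad e_M^2=\beta_k\beta_{d-k}.$$

Letting $\theta\to0$ gives $c_d\ge\binom d2/(k(d-k))\ge2-2/d$. The same computation for a one-mode matricization gives the ratio $d/2$, so the balance of the matricization is essential.

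Now take $\theta^2=\gamma/d$ with $\gamma>0$ fixed, and let $d\to\infty$. Then
$$e^2\to\cosh\gamma-1=2\sinh^2(\gamma/2),\qquad e_M^2\to\sinh^2(\gamma/2).$$
The relative error $e_M^2/\|\mathcal T\|^2$ tends to $\frac12(1-1/\cosh\gamma)$, which takes every value in $(0,\frac12)$.

For $d=2k$, consider also $\mathcal X=\alpha_k^{-1}\,\mathrm{Re}\,\mathbf u^{\circ k}\circ\mathrm{Re}\,\mathbf u^{\circ k}\in C$. Here $e(\mathcal X)^2=1-\alpha_k^{-2}\to2\eta$, where $\eta=\frac12\tanh^2(\gamma/2)$. Projecting $\mathcal X$ onto the orthogonal symmetric tensors $\mathcal E=(1,0)^{\circ d}$ and $\mathcal T-\mathcal E$ gives
$$1-r(\mathcal X)^2\ge\alpha_k^{-2}+\frac{(\alpha_k-\alpha_k^{-1})^2}{\alpha_d-1}\to1-\eta.$$
Together with Theorem 2.2(2), this shows $r(\mathcal X)^2\to\eta$. Theorem 2.3(1) follows.

**Example 4.2.** Let $d=2k$, $B=\binom{2k}k$ and $a>0$. Let $\mathcal T$ be the tensor of the form
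$$\mathrm{Re}(x_1+\mathrm ix_2)^d+a(x_1^2+x_2^2)^k,$$
so that $\|\mathcal T\|_\sigma=1+a$. With $\mathbf w=(1,\mathrm i)/\sqrt2$, the vectors $\mathbf w,\bar{\mathbf w}$ are orthonormal in $\mathbb C^2$, and
$$\mathcal T=2^{k-1}(\mathbf w^{\circ d}+\bar{\mathbf w}^{\circ d})+2^ka\,\mathrm{Sym}(\mathbf w^{\circ k}\circ\bar{\mathbf w}^{\circ k}).$$
Hence $\|\mathcal T\|^2=4^k(\frac12+a^2/B)$. Testing with the real unit tensor $(\mathbf w^{\circ k}+\bar{\mathbf w}^{\circ k})/\sqrt2$ gives $\|\mathrm{Mat}(\mathcal T)\|_2\ge2^k(\frac12+a/B)$.

For $a=B/(2B-2)$, we obtain
$$e^2-2e_M^2\ge\frac{4^k}B\Big(2a-\big(1-\tfrac2B\big)a^2\Big)-(1+a)^2=(1+a)^2\Big(\frac{4^k}{3B-2}-1\Big).$$
The right side vanishes for $k=2$, so $c_4=2$ by Lemma 3.3. It is positive for $k\ge3$, since $4^k/B$ increases with $k$ and equals $3.2$ at $k=3$. This completes Theorem 2.3(2).

For instance, $d=6$ and $a=\frac12$ give $e^2=30.55$ and $e_M^2\le15.16$. Thus $c_6>2.015$.

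**Example 4.3.** Let $Z=I_2/\sqrt2$ and $\mathcal X=Z\circ Z$. Then $e(\mathcal X)^2=\frac34$, and $r(\mathcal X)^2=\frac13$ by (1.1). So $e=\frac32r$, which proves Theorem 2.3(3).

## 5 Concluding Remarks

The equivalence between rank-1 symmetric tensors and rank-1 square matricizations is stable uniformly in the order and the dimension. The governing constant is $\sqrt2$. It is exact for relative errors up to $1/2$, and asymptotically exact for all errors. The following points are not settled here.

1) The best constant valid for all symmetric tensors, $\sup_d\sqrt{c_d}$, lies between $1.419$ and $1.5$. Is it attained within the family of Example 4.2 at $d=6$?

2) What is the largest relative error up to which $\sqrt2$ is valid at a given order $d\ge6$?

3) For odd orders, what is the best constant in $e(\mathcal X)\le c\,r(\mathcal X)$? Corollary 3.1 gives only $c\le\sqrt{13}/2$.
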